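\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\hT}{\widehat\Theta}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Clip}{Clip}

\title{Robust Online Control of Underactuated Systems via Discounting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the control of an unknown linear system whose unmodeled dynamics may be as large as a fraction $h$ of the trajectory. Chen, Ghai, Hazan and Megretski gave an efficient controller for fully actuated systems and left the underactuated case as their main open problem. We give an efficient controller for \emph{every stabilizable system}. Let $d$ be the number of states plus inputs, $M$ a bound on the system matrices, and $G$ an $\ell_2$-gain attainable when the system is known. The controller tolerates $h\le 1/(64G\sqrt d)$, \emph{independently of $M$}. It runs in time $\mathrm{poly}(d,G,\log M)$ per round and has $\ell_2$-gain $\exp(O(Gd\log^3(MGd)))$. It combines discounted least squares with an optimistic planner that uses only linear algebra. We also show that this robustness is optimal up to a factor $O(\sqrt{\log(dG)})$ among controllers with singly exponential gain, and that dimension-free robustness forces a doubly exponential gain.
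\end{abstract}

\section{Robust Online Control}\label{sec:intro}

This paper applies discounted online regression to the control of a plant that is unknown, possibly unstable, and only approximately linear. On round $t\ge1$ the controller observes a state $x_t\in\R^n$ and chooses an input $u_t\in\R^m$, where $n,m\ge 1$. With $z_t=(x_t,u_t)\in\R^d$ and $d=n+m$, the plant evolves as
\[
x_{t+1}=\Theta z_t+w_t+f_t,\qquad \Theta=[A\ \ B],\qquad x_1=f_0 .
\]
The matrix $\Theta$ is unknown and satisfies $\norm{\Theta}\le M$, where $M\ge1$. The \emph{disturbance} $f_t$ is arbitrary, and no bound on it is given. The \emph{misspecification} $w_t$ stands for nonlinearities and neglected dynamics. An adaptive adversary chooses it subject to
\begin{equation}\label{eq:misspec}
\norm{w_{1:t}}\le h\norm{z_{1:t}}\qquad\text{for all }t .
\end{equation}
A controller has \emph{$\ell_2$-gain} $\Gamma$ at \emph{robustness} $h$ if it always ensures $\norm{z_{1:T}}\le\Gamma\norm{f_{0:T-1}}$ for every $T$.

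The natural benchmark is a controller that knows the plant. We call $\Theta$ \emph{$G$-stabilizable} if there is a matrix $K$ such that every finite sequence $z_t=(x_t,Kx_t)$ satisfies
\begin{equation}\label{eq:stab}
\norm{z_{1:j}}^2\le G^2\Big(\norm{x_1}^2+\sum_{t<j}\norm{x_{t+1}-\Theta z_t}^2\Big).
\end{equation}
In other words, some state feedback has closed-loop $\mathcal H_\infty$ norm at most $G$. Every stabilizable plant has such a $G\ge1$. By the small gain theorem, this feedback tolerates any $h<1/G$.

When $\Theta$ is unknown, the gain must be $2^{\Omega(d)}$ even for $h=0$ \citep{ch21}, so the small gain theorem certifies only exponentially small robustness. \citet{cghm} showed that one can do far better if the plant is \emph{fully actuated}, meaning that $B$ is square and invertible. Their controller is efficient, has singly exponential gain, and has robustness of order $1/\sqrt d$ however large $M$ is. They name the underactuated case as their ``most important open question'', and ask whether efficient, optimally robust controllers exist and whether the robustness can be dimension-free. We answer both questions for underactuated plants.

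\paragraph{Contributions.}
\begin{itemize}[itemsep=0pt,leftmargin=1.2em]
\item We give a deterministic controller with robustness $1/(64G\sqrt d)$ and gain $\exp(O(Gd\log^3(MGd)))$ for all $G$-stabilizable plants (Theorem~\ref{thm:main}). It takes $\mathrm{poly}(d,G,\log M)$ time per round. It needs no controllability or rank assumption, and it allows the misspecification to depend on the inputs.
\item We show that robustness $h$ forces a gain $\Gamma$ with $\log\Gamma\ge \Omega(e^{ch^2G^2d})$ for an absolute constant $c>0$ (Theorem~\ref{thm:lb}). Our robustness is therefore optimal in $G$, $d$ and $M$, up to a factor $O(\sqrt{\log(dG)})$, among all controllers with gain $\exp(\mathrm{poly}(d,G))$.
\item We show that stability, at half the robustness, requires no knowledge of $M$ or $G$ (Theorem~\ref{thm:free}).
\end{itemize}

\subsection{Related Works}

The closest work is that of \citet{cghm}, which we review in Section~\ref{sec:baseline}. For general plants, the earlier method of \citet{cp88} searches through a net of candidate controllers. As \citet{cghm} explain, it has dimension-free robustness, but the search is exponentially long and the gain is doubly exponential. \citet{ch21} handle underactuated plants efficiently, assuming controllability and bounded disturbances, which excludes misspecification that grows with the state.

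Other approaches restrict the set of plants. Classical robust adaptive control \citep{is96} typically assumes minimum phase or a known convex set of stabilizable models, and its robustness depends on the size of that set. Minimax adaptive control gives gain bounds for finite model sets \citep{rantzer,kr22}. Consistent model chasing assumes bounded disturbances \citep{ygw23,ho26}. To our knowledge, no earlier efficient controller for general stabilizable plants combines singly exponential gain with robustness independent of $M$.

Our estimator comes from the work of \citet{jc24} on online regression in changing environments. They discount the statistics of the Vovk--Azoury--Warmuth forecaster by a factor $\gamma$, pay $d\log(1/\gamma)$ per round for this in a log-determinant potential, and control unbounded signals by clipping. We use these three devices with an \emph{epoch} of control in the role of a round. Exponential forgetting itself is classical, and a discounted potential also appears in \citet{russac}.

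The planner follows the optimism principle of stochastic linear-quadratic control \citep{as11}, where subtracting an exploration bonus from the cost gives tractable relaxations \citep{ckm19,al20}. Those relaxations start from a stabilizing controller or an accurate estimate, so that the bonus is small. Ours can dominate the cost. We handle this with inertia arguments of the kind developed by \citet{hsk99} and the weighting argument of \citet{ct73}. The lower bound adapts the near-orthogonality construction for misspecified linear bandits \citep{du20,lsw20}.

\subsection{Notations}

We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\norm{\cdot}_F$ for the Frobenius norm, and $\norm{z}_S^2=z^\top Sz$. The concatenation of $z_s,\dots,z_t$ is $z_{s:t}$. The map $\Clip_M$ is the projection onto $\{Y:\norm{Y}_F\le M\}$. We identify a quadratic form $J(\cdot)$ with its symmetric matrix and its bilinear form $J(\cdot,\cdot)$. Running times count real arithmetic operations, with cubic cost for a symmetric eigendecomposition. Logarithms are natural, and $O(\cdot)$ hides absolute constants.

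\section{The Fully Actuated Case}\label{sec:baseline}

The best known efficient guarantee is the following. It measures both the misspecification and the gain on the states alone.

\begin{theorem}[{\citealp[Theorem 1]{cghm}}]\label{thm:cghm}
Suppose that $m=n$, $\norm{A},\norm{B}\le M$ and $\sigma_{\min}(B)>L$ for known $M\ge 1\ge L>0$. Suppose also that $\norm{w_{1:t}}\le h\norm{x_{1:t}}$ for all $t$, with $h\le1/(12\sqrt n)$. Then an efficient controller ensures $\norm{x_{1:T}}\le(Mn/L)^{O(n)}\norm{f_{0:T-1}}$.
\end{theorem}

This controller identifies the plant and then commits to it. After estimating $B$, it moves the state far along each coordinate axis in turn. Each probe dwarfs the past, so the next state reveals a column of $A$ to accuracy $O(h)$.

Neither step survives underactuation. Consider the two-state plant
\[
x_{t+1}^{(1)}=u_t,\qquad x^{(2)}_{t+1}=hx_t^{(1)}+ax_t^{(2)} .
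\]
The adversary can cancel the coupling exactly, so no experiment reveals $a$. Yet it can excite the second state whenever it likes. The controller must therefore act on a model that may be wrong by order $M$ in some directions. Such a model need not be stabilizable, and the stabilizable models that fit the data form a nonconvex set. In the next section we learn only along directions in which the trajectory actually grows, and we plan without selecting a stabilizable model.

\section{Robustness via Discounting}\label{sec:main}

Algorithm~\ref{alg:main} divides time into epochs. An epoch ends only after the norm of the trajectory has grown by a factor of at least four. Its data are then normalized, clipped, and added to a discounted ridge regression. The parameters are
\[
h_0=\frac1{64G\sqrt d},\qquad \gamma=\frac d{d+1},\qquad \lambda=\frac{h_0^2}{M^2},\qquad g=\sqrt2\,G .
\]

\begin{algorithm}[t]
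\caption{Discounted Robust Controller}\label{alg:main}
\textbf{Input:} $M,G\ge1$. Play $u_t=0$ until the first round $s_1$ with $x_{s_1}\ne0$. Set $E_1=0$.

For $k=1,2,\dots$:
\begin{enumerate}[itemsep=0pt,topsep=2pt]
\item Set $\Sigma_k=\lambda I+\sum_{i<k}\gamma^{k-1-i}Z_iZ_i^\top$ and $\hT_k=\big(\sum_{i<k}\gamma^{k-1-i}Y_iZ_i^\top\big)\Sigma_k^{-1}$.
\item From round $s_k$, run Algorithm~\ref{alg:plan} with $(\hT_k,\Sigma_k)$ and budget $b_k=\max\{E_k,\,g\norm{x_{s_k}}\}$.
\item If it stops, epoch $k$ is \emph{complete}. Let $s_{k+1}$ be the next round and $E_{k+1}=\norm{z_{1:s_{k+1}-1}}$. With one column for each round $t$ of the epoch, set
\[
Z_k=[z_t]_t/E_{k+1},\qquad Y_k=\Clip_M\big([x_{t+1}]_t/E_{k+1}\big).
\]
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\Theta$ be $G$-stabilizable with $\norm\Theta\le M$, and let $h\le h_0$. Then Algorithm~\ref{alg:main} ensures, for all $T$,
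\[
\norm{z_{1:T}}\le\Gamma(M,G)\norm{f_{0:T-1}},\qquad \Gamma(M,G)=\exp\big(O(Gd\log^3(MGd))\big).
\]
It uses $O(d^3G^4\log^4(MGd))$ operations at the start of an epoch and $O(d^2)$ on every other round.
\end{theorem}

The proof is in Appendix~\ref{app:main}. The theorem also covers the state-only formulation of Section~\ref{sec:baseline}. Suppose that a feedback $K$ with $\norm K\le\kappa$, where $\kappa\ge1$, has gain $G_x$ from disturbances to states. Measuring inputs in units of $\kappa$ makes the plant $\sqrt2G_x$-stabilizable with norm at most $\kappa M$. We then obtain robustness $1/(91G_x\sqrt d)$, and $\kappa$ enters only the logarithms. A fully actuated plant has $G_x=1$ and $\kappa=M/L$. In that case we recover the robustness of Theorem~\ref{thm:cghm} up to a constant, with two more logarithms in the exponent of the gain.

To see what discounting contributes, let $\omega_0=f_0$ and $\omega_t=w_t+f_t$ for $t\ge 1$. The analysis uses only the condition
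\begin{equation}\label{eq:budget}
\norm{\omega_{0:t}}\le h_0\norm{z_{1:t}}+F\qquad\text{for all }t\ge0,
\end{equation}
where $F$ is the unknown size of the disturbance. Call a complete epoch $k$ \emph{clean} if $E_{k+1}\ge F/h_0$. A clean epoch has normalized noise at most $2h_0$, and all later complete epochs are clean as well. Earlier epochs may be corrupted, and the controller cannot tell which they are. The next lemma shows that they are soon forgotten.

\begin{lemma}\label{lem:forget}
Assume \eqref{eq:budget} and $\norm\Theta\le M$, and let $k_0$ be the first clean epoch. In every epoch $k\ge k_0+(d+1)\log(1/\lambda)$,
\[
\norm{(\Theta-\hT_k)z}\le\frac{\norm{z}_{\Sigma_k^{-1}}}{16G}\qquad\text{for all }z\in\R^d .
\]
\end{lemma}

The cost of forgetting is measured by the \emph{leverage} $\ell_k=\Tr(Z_k^\top\Sigma_k^{-1}Z_k)$. The following is an unweighted block version of the discounted log-determinant lemma of \citet{jc24}.

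\begin{lemma}\label{lem:logdet}
Over any $r$ consecutive complete epochs,
\[
\sum_k\log(1+\ell_k)\le d\log(2/\lambda)+rd\log(1/\gamma)\le d\log(2/\lambda)+r .
\]
\end{lemma}

We will show that once Lemma~\ref{lem:forget} applies, every complete epoch has $\log(1+\ell_k)\ge2$. Only $d\log(2/\lambda)$ further epochs can then be completed.

The two lemmas explain the choice of $\gamma$. Learning may take order $d\log M$ epochs, and adversarial errors add up over all epochs that the estimator remembers. Without discounting, the same argument would need $h$ of order $1/(G\sqrt{d\log(MGd)})$, even if every epoch were clean. That robustness vanishes as $M$ grows. With discounting, the errors add up over only $1/(1-\gamma)$ epochs. A memory of order $d$ is the shortest for which the cost $d\log(1/\gamma)$ stays constant.

\subsection{Optimistic Planning via Inertia}\label{sec:plan}

It remains to choose inputs so that the trajectory cannot keep growing without producing leverage. Fix $(\hT,\Sigma)$ and number the rounds of the epoch from $1$. For a sequence $\zeta=(z_1,\dots,z_j)\in\R^{dj}$, define its \emph{surprise}
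\[
N_j(\zeta)=\frac1{128}\sum_{t\le j}\norm{z_t}^2_{\Sigma^{-1}}+g^2\sum_{t<j}\norm{x_{t+1}-\hT z_t}^2 .
\]
Suppose that the conclusion of Lemma~\ref{lem:forget} holds. Then \eqref{eq:stab} shows that every sequence with $u_t=Kx_t$ satisfies
\begin{equation}\label{eq:optimism}
\norm\zeta^2\le N_j(\zeta)+g^2\norm{x_1}^2 .
\end{equation}
So there is a feedback under which all growth is surprising. Finding one is a nonconvex problem. We use only the fact that \eqref{eq:optimism} holds on a subspace of dimension $nj$, which can be read off from eigenvalues. Set
\[
\Lambda=\frac{9G^2M^2(d+1)}\lambda,\qquad H=1+\lceil51g\log(640\Lambda^3)\rceil,\qquad \iota=\frac1{16d(H+1)^2}.
\]
Call $(\hT,\Sigma)$ \emph{admissible} if, for each $j\le H+1$, the form $N_j(\zeta)+g^2\norm{x_1}^2$ has at least $nj$ eigenvalues in $[1,\infty)$.

Let $\cZ_j=\{\zeta\in\R^{dj}:x_1=0\}$. For an admissible pair, interlacing shows that $N_j|_{\cZ_j}$ has at most $mj$ eigenvalues below $1$. Given a level $\rho\in(0,1)$, call the horizon $j$ \emph{regular} if exactly $mj$ of them lie below $\rho$. Informally, the adversary can then answer any $j$ inputs without much surprise.

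Our feedback matrices come from the indefinite form
\[
J_j(\zeta)=\rho\norm\zeta^2-N_j(\zeta).
\]
If $\rho$ is not an eigenvalue of $N_j|_{\cZ_j}$, then $J_j$ has a unique stationary point $\zeta^j(x)$ on $\{\zeta:x_1=x\}$, and it is linear in $x$. Let $K_jx$ be its first input and let $P_j(x)=J_j(\zeta^j(x))$. Let $R_j$ be the inverse of the $(u_1,u_1)$ block of $(J_j|_{\cZ_j})^{-1}$. Lemma~\ref{lem:bellman} shows that $R_j$ exists whenever Algorithm~\ref{alg:plan} uses it.

\begin{algorithm}[t]
\caption{Optimistic Planner}\label{alg:plan}
\textbf{Input:} $(\hT,\Sigma)$ and a budget $b>0$.
\begin{enumerate}[itemsep=0pt,topsep=2pt]
\item \emph{Idle.} If the pair is not admissible, play $u_t=0$ until $\norm{z_{1:t}}\ge4b$, and stop.
\item Choose $\rho\in[\frac14,\frac12]$ at distance at least $\iota$ from all eigenvalues of $N_j|_{\cZ_j}$, for all $j\le H+1$.
\item \emph{Probe.} If some horizon $j\le H+1$ is not regular, take the least one. Let $v$ be a unit eigenvector for the smallest eigenvalue of $R_j$. Play $u_1=K_jx_1+(5\Lambda b/\iota)v$, then $u_t=K_{j+1-t}x_t$ for $t=2,\dots,j$, and stop.
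\item \emph{Regulate.} Otherwise reset $\rho=\frac34$. Play $u_t=K_{H+1}x_t$ until $\norm{z_{1:t}}\ge4b$. Then use $K_H,\dots,K_1$ for one round each, and stop.
\end{enumerate}
\end{algorithm}

The planner's guarantee holds for every sequence of states, whatever plant produces it. It is proved in Appendix~\ref{app:plan}.

\begin{theorem}\label{thm:plan}
Suppose that $\Sigma\succeq\lambda I$, $\norm{\hT}\le M\sqrt{(d+1)/\lambda}$ and $b\ge g\norm{x_1}$. Then Algorithm~\ref{alg:plan} is well defined and has the following properties.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Every input satisfies $\norm{u_t}\le(\Lambda/\iota)(\norm{x_t}+5b)$. At most $H+1$ of its rounds have $\norm{z_{1:t}}\ge4b$.
\item If it stops after $\tau$ rounds, then $\norm{z_{1:\tau}}\ge4b$. If in addition the pair is admissible, then $N_\tau(z_{1:\tau})\ge\frac14\norm{z_{1:\tau}}^2$.
\end{enumerate}
\end{theorem}

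The countdown in the last step is needed because $P_j$ can be indefinite, unlike the value function in standard $\mathcal H_\infty$ control. A fixed feedback could then let the state grow forever in anticipation of surprise that is always still to come. The countdown sets a deadline by which the surprise must appear. The state may grow during these $H$ rounds, as it may during a probe, and this is why $G$ appears in the exponent of the gain.

\subsection{The Price of Greater Robustness}\label{sec:lb}

The factor $\sqrt d$ in Theorem~\ref{thm:main} is a real cost of not knowing the plant. The following bound holds for $M=3$, for controllers with unlimited computation, and for misspecification bounded by the states alone. The proof is in Appendix~\ref{app:lb}.

\begin{theorem}\label{thm:lb}
Let $n=m+1$, $G\ge13$, $h\ge0$, and
\[
T=\max\Big\{m,\ \Big\lfloor\tfrac14\exp\big(mh^2G^2/338\big)\Big\rfloor\Big\}.
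\]
For every deterministic controller there are a $G$-stabilizable $\Theta$ with $\norm\Theta\le3$, a disturbance of total norm one, and a misspecification with $\norm{w_t}\le h\norm{x_t}$ for all $t$, such that $\norm{x_{T+1}}\ge2^T$.
\end{theorem}

The plant has one unstable mode, which responds to one hidden input direction. The adversary erases the effect of every input that is nearly orthogonal to this direction.

Since $d=2m+1$ here, the theorem has three consequences. The gain is always $2^{\Omega(d)}$, so for fixed $G$ and $M$ the exponent in Theorem~\ref{thm:main} is optimal up to logarithms. Any controller with gain $\exp(\mathrm{poly}(d,G))$ has
\[
h=O\bigg(\frac{\sqrt{\log(dG)}}{G\sqrt d}\bigg).
\]
Finally, tolerating a fixed fraction of the known-plant margin $1/G$ requires gain $\exp(\exp(\Omega(d)))$. The doubly exponential gain of \citet{cp88} is thus unavoidable at dimension-free robustness.

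\section{Learning the Problem Parameters}\label{sec:free}

Algorithm~\ref{alg:main} needs no information about the disturbance, but it takes $M$ and $G$ as inputs. If the goal is stability, both can be found by a switching search in the tradition of \citet{martensson}. The search is short because it ranges over just two numbers. The proof is in Appendix~\ref{app:free}.

\begin{theorem}\label{thm:free}
There is a controller, depending only on $n$ and $m$, with the following property. Let $\Theta$ be $G$-stabilizable with $\norm\Theta\le M$, and let $h\le1/(128G\sqrt d)$. If $f$ is square-summable, then so is $z$. If $f_t=0$ for all $t\ge1$, then
\[
\sup_T\norm{z_{1:T}}\le\exp\big(O(d(G+\log(Md))^4)\big)\norm{x_1},
\]
and each round takes $\mathrm{poly}(d,G,\log M)$ operations.
\end{theorem}

\section{Conclusion}

We gave an efficient controller for unknown underactuated plants with robustness of order $1/(G\sqrt d)$, and showed that this order is optimal up to a root-logarithmic factor for singly exponential gain. Discounting makes the robustness independent of the size of the plant. It also removes the need to guess the size of the disturbance.

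Some gaps remain. Our running time and the exponent of our gain are polynomial in $G$, and we do not know whether $\log G$ suffices for an efficient controller at the same robustness. Our lower bound uses about $d/2$ inputs, so it does not rule out better robustness for plants with few inputs or for fully actuated plants.

\begin{thebibliography}{99}\small
\bibitem[Abbasi-Yadkori and Szepesv\'ari(2011)]{as11} Y.~Abbasi-Yadkori and C.~Szepesv\'ari. Regret bounds for the adaptive control of linear quadratic systems. \emph{COLT}, 2011.
\bibitem[Abeille and Lazaric(2020)]{al20} M.~Abeille and A.~Lazaric. Efficient optimistic exploration in linear-quadratic regulators via Lagrangian relaxation. \emph{ICML}, 2020.
\bibitem[Chen et~al.(2021)]{cghm} X.~Chen, U.~Ghai, E.~Hazan, and A.~Megretski. Robust online control with model misspecification. arXiv:2107.07732, 2021.
\bibitem[Chen and Hazan(2021)]{ch21} X.~Chen and E.~Hazan. Black-box control for linear dynamical systems. \emph{COLT}, 2021.
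\bibitem[Cohen et~al.(2019)]{ckm19} A.~Cohen, T.~Koren, and Y.~Mansour. Learning linear-quadratic regulators efficiently with only $\sqrt T$ regret. \emph{ICML}, 2019.
\bibitem[Combes and Thomas(1973)]{ct73} J.~M. Combes and L.~Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators. \emph{Communications in Mathematical Physics}, 34, 1973.
\bibitem[Cusumano and Poolla(1988)]{cp88} S.~J. Cusumano and K.~Poolla. Adaptive control of uncertain systems: A new approach. \emph{American Control Conference}, 1988.
\bibitem[Du et~al.(2020)]{du20} S.~Du, S.~Kakade, R.~Wang, and L.~Yang. Is a good representation sufficient for sample efficient reinforcement learning? \emph{ICLR}, 2020.
\bibitem[Hassibi et~al.(1999)]{hsk99} B.~Hassibi, A.~H. Sayed, and T.~Kailath. \emph{Indefinite-Quadratic Estimation and Control}. SIAM, 1999.
\bibitem[Ho(2026)]{ho26} D.~Ho. Consistent model chasing is minimax optimal: The exact value of scalar adversarial adaptive control under large parametric uncertainty. arXiv:2608.13651, 2026.
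\bibitem[Ioannou and Sun(1996)]{is96} P.~Ioannou and J.~Sun. \emph{Robust Adaptive Control}. Prentice Hall, 1996.
\bibitem[Jacobsen and Cutkosky(2024)]{jc24} A.~Jacobsen and A.~Cutkosky. Online linear regression in dynamic environments via discounting. \emph{ICML}, 2024.
\bibitem[Kjellqvist and Rantzer(2022)]{kr22} O.~Kjellqvist and A.~Rantzer. Learning-enabled robust control with noisy measurements. arXiv:2202.08363, 2022.
\bibitem[Lattimore et~al.(2020)]{lsw20} T.~Lattimore, C.~Szepesv\'ari, and G.~Weisz. Learning with good feature representations in bandits and in RL with a generative model. \emph{ICML}, 2020.
\bibitem[M{\aa}rtensson(1985)]{martensson} B.~M{\aa}rtensson. The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization. \emph{Systems \& Control Letters}, 6, 1985.
\bibitem[Rantzer(2021)]{rantzer} A.~Rantzer. Minimax adaptive control for a finite set of linear systems. \emph{L4DC}, 2021.
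\bibitem[Russac et~al.(2019)]{russac} Y.~Russac, C.~Vernade, and O.~Capp\'e. Weighted linear bandits for non-stationary environments. \emph{NeurIPS}, 2019.
\bibitem[Yu et~al.(2023)]{ygw23} J.~Yu, V.~Gupta, and A.~Wierman. Online adversarial stabilization of unknown linear time-varying systems. \emph{CDC}, 2023.
\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:main} (Robustness via Discounting)}\label{app:main}

We use throughout that $d\ge2$, $\sum_{i\ge0}\gamma^i=d+1$ and $\gamma^{d+1}\le1/e\le\gamma^d$. By construction, $\norm{Z_k}_F\le1$ and $\norm{Y_k}_F\le M$. The estimate $\hT_k$ minimizes the discounted loss
\[
L_k(W)=\lambda\norm W_F^2+\sum_{i<k}\gamma^{k-1-i}\norm{Y_i-WZ_i}_F^2 .
\]
In particular, $\lambda\norm{\hT_k}_F^2\le L_k(0)\le(d+1)M^2$. The hypotheses of Theorem~\ref{thm:plan} therefore hold in every epoch, whatever the plant is. Since $b_1>0$, part (b) of that theorem shows inductively that all budgets $b_k$ and normalizers $E_{k+1}$ are positive.

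\subsection{Proof of Lemma~\ref{lem:forget}}

We have $\norm{\Theta Z_i}_F\le M$. Hence $\norm{Y_i-\Theta Z_i}_F\le2M$ in every complete epoch, and clipping does not increase the distance to $\Theta Z_i$. For a clean epoch, \eqref{eq:budget} then gives
\begin{equation}\label{eq:clean}
\norm{Y_i-\Theta Z_i}_F\le\frac{\norm{\omega_{s_i:s_{i+1}-1}}}{E_{i+1}}\le h_0+\frac F{E_{i+1}}\le2h_0 .
\end{equation}
The epochs before $k_0$ have total weight at most $(d+1)\gamma^{k-k_0}\le(d+1)\lambda$. Using $\lambda M^2=h_0^2$,
\[
L_k(\Theta)\le\lambda dM^2+4(d+1)\lambda M^2+4(d+1)h_0^2\le16dh_0^2=\frac1{256G^2}.
\]
Expanding the quadratic $L_k$ about its minimizer gives
\[
\norm{(\Theta-\hT_k)\Sigma_k^{1/2}}_F^2=L_k(\Theta)-L_k(\hT_k)\le L_k(\Theta),
\]
and the claim follows. \qed

\subsection{Proof of Lemma~\ref{lem:logdet}}

We have $\Sigma_{k+1}=\gamma\Sigma_k+(1-\gamma)\lambda I+Z_kZ_k^\top\succeq\gamma(\Sigma_k+Z_kZ_k^\top)$. Since $\det(I+S)\ge1+\Tr S$ for $S\succeq0$,
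\[
\det\Sigma_{k+1}\ge\gamma^d(1+\ell_k)\det\Sigma_k .
\]
Also $\Sigma_k\succeq\lambda I$ and $\Tr\Sigma_k\le\lambda d+d+1\le2d$. By the AM--GM inequality, $\lambda^d\le\det\Sigma_k\le2^d$ for every $k$. Taking logarithms and telescoping proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Define
\[
\Psi=\frac{15gM\Lambda}\iota,\qquad \Gamma(M,G)=\frac2{h_0}\,\Psi^{3d(H+2)\log(2/\lambda)} .
\]
Both $\log\Psi$ and $\log(2/\lambda)$ are $O(\log(MGd))$, and $H=O(G\log(MGd))$. So $\Gamma$ has the stated order. We prove that
\begin{equation}\label{eq:goal}
\text{condition \eqref{eq:budget} implies }\norm{z_{1:t}}\le\Gamma(M,G)F\text{ for all }t .
\end{equation}
This suffices. Setting $\omega_t=0$ for $t\ge T$ leaves $z_{1:T}$ unchanged, and by \eqref{eq:misspec} it makes \eqref{eq:budget} hold with $F=\norm{f_{0:T-1}}$. If $F=0$ the trajectory is zero, so assume $F>0$.

\paragraph{Growth within an epoch.} Let $\cE_t=\norm{z_{1:t}}+F$, with $\cE_0=F$. By \eqref{eq:budget}, $\norm{x_t}\le2M\cE_{t-1}$. Hence $b_k\le2gM(E_k+F)$. On each round $t$ of epoch $k$, Theorem~\ref{thm:plan}(a) gives $\norm{u_t}\le12gM(\Lambda/\iota)\cE_{t-1}$, and so
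\[
\cE_t\le\cE_{t-1}+\norm{x_t}+\norm{u_t}\le\Psi\cE_{t-1}.
\]
While $\norm{z_{s_k:t}}<4b_k$, we have $\cE_t\le E_k+F+4b_k\le\Psi(E_k+F)$. The epoch has at most $H+1$ further rounds. Therefore
\begin{equation}\label{eq:growth}
\cE_t\le\Psi^{H+2}(E_k+F)\qquad\text{on every round $t$ of epoch $k$.}
\end{equation}
If there is no clean epoch, then every epoch starts with $E_k+F\le2F/h_0$, and \eqref{eq:growth} proves \eqref{eq:goal}. Otherwise let $k_0$ be the first clean epoch. It satisfies $E_{k_0}+F\le2F/h_0$.

\paragraph{Late epochs have large leverage.} Consider a complete epoch $k\ge k_0+(d+1)\log(1/\lambda)$. By Lemma~\ref{lem:forget}, for all $z$ and $x'$,
\begin{align}
G^2\norm{x'-\Theta z}^2&\le g^2\norm{x'-\hT_kz}^2+\tfrac1{128}\norm z^2_{\Sigma_k^{-1}},\label{eq:c1}\\
g^2\norm{x'-\hT_kz}^2&\le4G^2\norm{x'-\Theta z}^2+\tfrac1{64}\norm z^2_{\Sigma_k^{-1}}.\label{eq:c2}
\end{align}
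Combining \eqref{eq:c1} with \eqref{eq:stab} gives \eqref{eq:optimism} on the $nj$-dimensional subspace $\{u_t=Kx_t\}$, for every $j$. By the Courant--Fischer theorem, $(\hT_k,\Sigma_k)$ is admissible.

Let $\zeta$ be the trajectory of the epoch and $\tau$ its length. Theorem~\ref{thm:plan}(b) gives $\norm\zeta\ge4E_k$, so $\norm\zeta^2\ge\frac{16}{17}E_{k+1}^2$. It also gives $N_\tau(\zeta)\ge\frac14\norm\zeta^2$. Using \eqref{eq:c2} and the noise bound in \eqref{eq:clean},
\[
\frac4{17}\le\frac{N_\tau(\zeta)}{E_{k+1}^2}\le\frac3{128}\ell_k+16G^2h_0^2\le\frac3{128}\ell_k+\frac1{512}.
\]
Thus $\ell_k\ge9$, and $\log(1+\ell_k)\ge2$.

\paragraph{Counting epochs.} By Lemma~\ref{lem:logdet}, there are at most $d\log(2/\lambda)$ such epochs. Including a final incomplete one, the number of epochs from $k_0$ onward is at most
\[
(d+1)\log(1/\lambda)+d\log(2/\lambda)+2\le3d\log(2/\lambda).
\]
Applying \eqref{eq:growth} to each of them proves \eqref{eq:goal}.

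\paragraph{Running time.} Starting an epoch requires $O(H)$ eigendecompositions and inversions of matrices of order at most $d(H+1)$, which costs $O(d^3H^4)$. Every other round applies a stored feedback matrix and updates the sums of $z_tz_t^\top$, $x_{t+1}z_t^\top$ and $\norm{x_{t+1}}^2$. Normalization and clipping only rescale these sums. \qed

\section{Proofs for Section~\ref{sec:plan} (Optimistic Planning via Inertia)}\label{app:plan}

We assume the hypotheses of Theorem~\ref{thm:plan} throughout. They give
\[
0\le N_j(\zeta)\le\Big(\frac1{128\lambda}+g^2(1+\norm{\hT})^2\Big)\norm\zeta^2\le\Lambda\norm\zeta^2,
\]
so $\norm{J_j}\le\Lambda$. They also give $g\norm{\hT}\le\sqrt\Lambda$.

Let $\bar x$ be the sequence with first state $x$ and all other entries zero. Stationarity means that $J_j(\zeta^j(x),\eta)=0$ for all $\eta\in\cZ_j$. Consequently,
\begin{equation}\label{eq:value}
P_j(x)=J_j(\zeta^j(x),\eta)\qquad\text{for every $\eta$ with first state $x$.}
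\end{equation}
Suppose that $\rho$ is at distance at least $\epsilon\in(0,1]$ from the spectrum of $N_j|_{\cZ_j}$. Solving the stationarity equations, and then using \eqref{eq:value} with $\eta=\bar x$, gives
\begin{equation}\label{eq:norms}
\norm{\zeta^j(x)-\bar x}\le\frac\Lambda\epsilon\norm x,\qquad\norm{K_j}\le\frac\Lambda\epsilon,\qquad|P_j(x)|\le\frac{2\Lambda^2}\epsilon\norm x^2 .
\end{equation}

\subsection{A Bellman Inequality}

The first lemma shows that the stationary points are maxima in the variables the adversary controls. Write $c(z)=\rho\norm z^2-\frac1{128}\norm z_{\Sigma^{-1}}^2$.

\begin{lemma}\label{lem:bellman}
Let $(\hT,\Sigma)$ be admissible and $j\le H+1$. Let $\rho\in(0,1)$ be at distance at least $\iota$ from the spectrum of $N_i|_{\cZ_i}$ for all $i\le j$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item If $j$ is regular, then $P_j\prec g^2I$.
\item If all horizons $i<j$ are regular, then $R_j$ exists. Moreover, for all $x,x',v$ and $z=(x,K_jx+v)$,
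\begin{equation}\label{eq:bellman}
c(z)+\big[P_{j-1}(x')-g^2\norm{x'-\hT z}^2\big]\le P_j(x)+v^\top R_jv ,
\end{equation}
where the bracket is omitted if $j=1$.
\item If all horizons $i<j$ are regular and $j$ is not, then $R_j$ has an eigenvalue at most $-\iota$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use standard facts about Schur complements. Eliminating a nonsingular block of variables from a quadratic form means setting it to its stationary value, and this may be done in stages. The inertia of the form is the sum of the inertias of the block and of the resulting Schur complement. If the form is nonsingular, the inverse of the Schur complement is the corresponding principal block of the inverse.

(i) By admissibility and $\rho<1$, the form $J_j(\zeta)-g^2\norm{x_1}^2$ on $\R^{dj}$ has at least $nj$ negative eigenvalues. The space $\cZ_j$ has dimension $mj+n(j-1)$, so by regularity the restriction to $\cZ_j$ has exactly $n(j-1)$ negative eigenvalues. The Schur complement is the $n\times n$ matrix $P_j-g^2I$. It must supply the other $n$, so it is negative definite.

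(ii) For $j=1$, let $q=c=J_1$. For $j>1$, write
\[
J_j(\zeta)=c(z_1)-g^2\norm{x_2-\hT z_1}^2+J_{j-1}(z_2,\dots,z_j).
\]
Eliminating all variables after $x_2$ leaves the left side of \eqref{eq:bellman}, with $z=z_1$ and $x'=x_2$. Its $x'$ block is $P_{j-1}-g^2I$, which is negative definite by (i). Eliminating $x'$ is therefore the same as maximizing over $x'$. Call the result $q(z)$.

In both cases, the $u$ block of $q$ is the Schur complement of $J_j|_{\cZ_j}$ onto $u_1$. Since $J_j|_{\cZ_j}$ is nonsingular, this block is nonsingular and equals $R_j$. Eliminating $u$ gives the stationary input $K_jx$ and the value $P_j(x)$. Hence $q(x,K_jx+v)=P_j(x)+v^\top R_jv$, which proves \eqref{eq:bellman}.

(iii) The blocks eliminated before $u_1$ have $m(j-1)$ positive eigenvalues in total. Since $j$ is not regular, $J_j|_{\cZ_j}$ has fewer than $mj$. So the nonsingular $m\times m$ matrix $R_j$ has a negative eigenvalue. Its magnitude is at least $\iota$, because $\norm{R_j^{-1}}\le\norm{(J_j|_{\cZ_j})^{-1}}\le1/\iota$.
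\end{proof}

\subsection{Convergence of the Values}

The regulating mode applies $K_{H+1}$ repeatedly, which amounts to extending the horizon on every round. The next lemma shows that a spectral gap makes this cheap.

\begin{lemma}\label{lem:decay}
Let $\rho=\frac34$, and suppose that $N_j|_{\cZ_j}$ has no eigenvalue in $(\frac12,1)$ for $j\in\{H,H+1\}$. Then $|P_{H+1}(x)-P_H(x)|\le\frac14\norm x^2$ for all $x$.
\end{lemma}

\begin{proof}
We first show that $\zeta^H(x)$ decays exponentially in time. Write $J=J_H$ and $\norm\xi_*^2=\norm\xi^2+N_H(\xi)$. Let $\delta=1/50$ and $r=1+\delta/g$, and let $\Omega$ multiply the $t$-th block of a sequence by $r^{t-1}$. Put
\[
\xi=\Omega\big(\zeta^H(x)-\bar x\big)\in\cZ_H .
\]
Each eigenvalue $\mu$ of $N_H|_{\cZ_H}$ satisfies $|\rho-\mu|\ge(1+\mu)/8$. Expand $\xi$ in an orthonormal eigenbasis and flip the signs of the components with $\mu>\rho$. This yields $\eta\in\cZ_H$ with
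\[
\norm\eta_*=\norm\xi_*,\qquad J(\xi,\eta)\ge\tfrac18\norm\xi_*^2 .
\]

Let $e_t(\zeta)=g(x_{t+1}-\hT z_t)$, and let $x_t(\zeta)$ denote the $t$-th state of $\zeta$. Then
\[
e_t(\Omega\eta)=r^{t-1}\big(e_t(\eta)+\delta x_{t+1}(\eta)\big),\qquad
e_t(\Omega^{-1}\xi)=r^{1-t}\big(e_t(\xi)-\tfrac\delta rx_{t+1}(\xi)\big).
\]
The other terms of $J$ do not couple different times. By the Cauchy--Schwarz inequality,
\[
|J(\Omega^{-1}\xi,\Omega\eta)-J(\xi,\eta)|\le(2\delta+\delta^2)\norm\xi_*\norm\eta_*\le\tfrac1{16}\norm\xi_*^2 .
\]
Since $\Omega\eta\in\cZ_H$, stationarity gives $J(\Omega^{-1}\xi,\Omega\eta)=-J(\bar x,\Omega\eta)$. The matrix $J$ is block tridiagonal, so this involves only the first two blocks of $\Omega\eta$. Hence
\[
\tfrac1{16}\norm\xi_*^2\le|J(\bar x,\Omega\eta)|\le r\Lambda\norm x\norm\eta\le2\Lambda\norm x\norm\xi_* .
\]
Thus $\norm\xi\le32\Lambda\norm x$. As $H\ge2$, the last block $z_H'$ of $\zeta^H(x)$ satisfies $\norm{z'_H}\le32\Lambda r^{1-H}\norm x$.

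Now let $\zeta=\zeta^{H+1}(x)$. By \eqref{eq:value},
\[
P_{H+1}(x)=J_{H+1}\big(\zeta,(\zeta^H(x),0)\big),\qquad P_H(x)=J_H\big(\zeta_{1:H},\zeta^H(x)\big).
\]
These expressions differ only in the last transition, so $P_{H+1}(x)-P_H(x)=\inner{e_H(\zeta),g\hT z_H'}$. By \eqref{eq:norms} with $\epsilon=\frac14$, we have $\norm{e_H(\zeta)}\le\sqrt\Lambda\norm\zeta\le5\Lambda^{3/2}\norm x$. Therefore
\[
|P_{H+1}(x)-P_H(x)|\le160\Lambda^3r^{1-H}\norm x^2 .
\]
Since $\log r\ge1/(51g)$, the choice of $H$ makes this at most $\frac14\norm x^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:plan}}

All claims are immediate in the idle mode, so suppose that the pair is admissible. Step~2 must avoid at most $d(H+1)^2$ eigenvalues. Their $\iota$-neighborhoods have total length at most $\frac18$, so a suitable $\rho$ exists and can be found by sorting.

\paragraph{Probing.} The mode lasts $j\le H+1$ rounds, and \eqref{eq:norms} with $\epsilon=\iota$ gives the input bound in (a). Since $\norm{x_1}\le b$, we have $\norm{u_1}\ge4\Lambda b/\iota\ge4b$. Sum \eqref{eq:bellman} over the horizons $j,j-1,\dots,1$ along the observed trajectory. By Lemma~\ref{lem:bellman}(iii) and \eqref{eq:norms},
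\[
J_j(z_{1:j})\le P_j(x_1)-\iota\Big(\frac{5\Lambda b}\iota\Big)^2\le\frac{2\Lambda^2b^2-25\Lambda^2b^2}\iota<0 .
\]
Hence $N_j(z_{1:j})\ge\rho\norm{z_{1:j}}^2\ge\frac14\norm{z_{1:j}}^2$.

\paragraph{Regulating.} Here every $N_j|_{\cZ_j}$ with $j\le H+1$ has $mj$ eigenvalues below $\frac12$, and by admissibility the rest are at least $1$. At the new level $\rho=\frac34$, all these horizons are still regular and \eqref{eq:norms} holds with $\epsilon=\frac14$. This gives the input bound. The rest of (a) and the first claim of (b) hold by construction.

Suppose that the threshold $4b$ is first reached on round $t_0$, so that $\tau=t_0+H$. Apply \eqref{eq:bellman} with $v=0$, using horizon $H+1$ on rounds $t\le t_0$ and horizons $H,\dots,1$ afterwards. Summing gives
\[
J_\tau(z_{1:\tau})\le P_{H+1}(x_1)+\sum_{t=2}^{t_0}\big(P_{H+1}(x_t)-P_H(x_t)\big).
\]
By Lemma~\ref{lem:bellman}(i), the first term is at most $g^2\norm{x_1}^2\le b^2\le\frac1{16}\norm{z_{1:\tau}}^2$. By Lemma~\ref{lem:decay}, the sum is at most $\frac14\norm{z_{1:\tau}}^2$. Therefore
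\[
N_\tau(z_{1:\tau})\ge\Big(\frac34-\frac1{16}-\frac14\Big)\norm{z_{1:\tau}}^2\ge\frac14\norm{z_{1:\tau}}^2 ,
\]
which completes the proof. \qed

\section{Proofs for Section~\ref{sec:lb} (The Price of Greater Robustness)}\label{app:lb}

\subsection{Proof of Theorem~\ref{thm:lb}}

Let $\beta=13/G\le1$, and write $x_t=(y_t,p_t)\in\R\times\R^m$. For a unit vector $\theta\in\R^m$, consider the nominal dynamics
\[
y_{t+1}=2y_t+\beta\inner{\theta,p_t},\qquad p_{t+1}=u_t .
\]
The rows of the corresponding matrix $\Theta$ are orthogonal, so $\norm\Theta\le\sqrt5\le3$.

\paragraph{The plant is $G$-stabilizable.} Put $a_t=2y_t+\beta\inner{\theta,p_t}$ and use the feedback $u_t=-(2/\beta)a_t\theta$. Given any sequence that follows this feedback, let $\omega_0=x_1$ and $\omega_t=x_{t+1}-\Theta z_t$. With $a_0=0$ and $u_0=0$, we have
\[
x_t=(a_{t-1},u_{t-1})+\omega_{t-1},\qquad a_t=\inner{(2,\beta\theta),\omega_{t-1}} .
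\]
So $|a_t|\le\sqrt5\norm{\omega_{t-1}}$, and
\[
\norm{z_{1:j}}\le\norm{a_{1:j}}+2\norm{u_{1:j}}+\norm{\omega_{0:j-1}}\le\Big(\sqrt5+\frac{4\sqrt5}\beta+1\Big)\norm{\omega_{0:j-1}}\le G\norm{\omega_{0:j-1}} .
\]

\paragraph{Hiding the direction.} Run the controller on the reference trajectory $y_t=2^{t-1}$, $p_1=0$, $p_{t+1}=u_t$. This trajectory does not depend on $\theta$. We claim that some unit vector $\theta$ satisfies
\begin{equation}\label{eq:hide}
\beta|\inner{\theta,p_t}|\le h\norm{p_t}\qquad\text{for all }t\le T .
\end{equation}
If $T=m$, take $\theta$ orthogonal to $p_2,\dots,p_m$. Otherwise draw $\theta$ uniformly from $\{\pm m^{-1/2}\}^m$. By Hoeffding's inequality, each constraint fails with probability at most $2\exp(-mh^2/(2\beta^2))=2\exp(-mh^2G^2/338)$. By a union bound, all of them hold with probability at least $\frac12$.

Fix such a $\theta$. Let $f_0=(1,0)$ and $w_t=(-\beta\inner{\theta,p_t},0)$ for $1\le t\le T$, and set all other $f_t$ and $w_t$ to zero. The closed loop then follows the reference trajectory through round $T+1$. By \eqref{eq:hide}, $\norm{w_t}\le h\norm{x_t}$ for all $t$, while $y_{T+1}=2^T$. \qed

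\section{Proofs for Section~\ref{sec:free} (Learning the Problem Parameters)}\label{app:free}

\subsection{Proof of Theorem~\ref{thm:free}}

The controller plays zero until the state is nonzero, and then runs a sequence of trials. Stage $i=1,2,\dots$ tries $M'=\exp(2^i)$ with each $G'\in\{1,2,4,\dots,2^i\}$ in turn. A trial that starts on round $s$ sets $q=\norm{x_s}+\norm{z_{1:s-1}}>0$ and runs a fresh copy of Algorithm~\ref{alg:main} with inputs $(M',G')$. It is abandoned after the first round $t$ with $\norm{z_{s:t}}>2\Gamma(M',G')q$. In particular, $q$ at least doubles from each trial to the next.

Let $F$ be the norm of the whole sequence $f$. Call a trial \emph{correct} if $M'\ge M$, $G\le G'\le2G$ and $q\ge F$. In a correct trial, $h\le1/(64G'\sqrt d)$. The fresh copy sees $x_s$ as its initial disturbance, and for all $t\ge s-1$,
\[
\norm{x_s}+\norm{\omega_{s:t}}\le h\norm{z_{s:t}}+q+F\le h\norm{z_{s:t}}+2q .
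\]
So \eqref{eq:budget} holds for this copy with $2q$ in place of $F$. By \eqref{eq:goal}, a correct trial is never abandoned. Every sufficiently late stage would contain a correct trial, so some trial runs forever. Hence $z$ is square-summable.

Now suppose that $f_t=0$ for $t\ge1$. We may assume $x_1\ne0$. Then $q\ge\norm{x_1}=F$ in every trial. The search therefore ends by the first stage $i^*$ with $2^{i^*}\ge\max\{G,\log M\}$, and $2^{i^*}=O(G+\log M)$. This gives the running time.

Consider a trial abandoned after round $t$. We have $\norm{z_{1:t-1}}+F\le4\Gamma(M',G')q$. The true dynamics give $\norm{x_r}\le2M(\norm{z_{1:r-1}}+F)$ for $r\in\{t,t+1\}$. Theorem~\ref{thm:plan}(a) bounds $u_t$ whether or not the trial is correct, and the current budget is at most $\sqrt2G'(\norm{z_{1:t-1}}+\norm{x_t})$. So the next trial's value of $q$ is at most $(MM'G'd)^{O(1)}\Gamma(M',G')q$. During the final trial, the norm of the whole trajectory is at most $3\Gamma(M',G')q$. Summing logarithms over all trials,
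\[
\log\frac{\sup_T\norm{z_{1:T}}}{\norm{x_1}}\le\sum_{i=1}^{i^*}\sum_{l=0}^{i}O\big(2^ld(2^i+\log d)^3+\log M\big)=O\big(d(G+\log(Md))^4\big),
\]
as claimed. \qed

\end{document}
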